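# Every Dimension Counts: On the Optimal Parameter Count of Quadratic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic neurons can multiply exactly. Fan *et al.* used this to approximate the unit ball of $\mathcal W^{n,\infty}([0,1]^d)$ within $\epsilon$, with an explicit parameter bound that contains the factor $2^{d^2/n}\epsilon^{-d/n}$. The best exponent of $\epsilon$ is known, but a question remains: *How does the least number of parameters depend on the dimension and the smoothness?* For $2\le n\le d$ and every $\epsilon\le1/2$, we prove that it lies between $(c\sqrt{d/n}\,\epsilon^{-1/n})^{d/2}$ and $(C\sqrt{d/n}\,\epsilon^{-1/n})^{d/2}$, where $c$ and $C$ are absolute constants. If the parameters must depend continuously on the target, the exponent $d/2$ becomes $d$. We also give matching bounds for $n=1$ and, at small $\epsilon$, for $n>d$. For $n=2$ we identify the constant: with $\epsilon$ fixed and $d\to\infty$, the least number of parameters is $(d/(4\pi e\epsilon))^{d/4}e^{o(d)}$. As a by-product, we close a gap left by Krieg for the uniform recovery of functions of odd smoothness.

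## 1 Introduction

A quadratic neuron applies its activation to a quadratic expression in its inputs. The standard way to judge such a design is to fix a class of target functions and count the parameters needed to approximate all of them.

Fan *et al.* [1] did this for the Sobolev unit ball $F_{n,d}$. Their Theorem 1 gives a quadratic ReLU network with uniform error $\epsilon$ and at most
$$4d^n(N+1)^d(d+n-1)\quad\text{parameters},\qquad N=\Big\lceil\big(2^{d+1}d^n/(n!\,\epsilon)\big)^{1/n}\Big\rceil. \tag{1}$$
For fixed $n$ and $d$, the optimal order is known to be $\epsilon^{-d/(2n)}$, and conventional networks attain it [2], [5]. The factor in front of this power, however, grows faster than exponentially in $d$. In high dimension it is the dominant part of the count. *What is the true cost as a joint function of $n$, $d$ and $\epsilon$?*

We answer this question with matching upper and lower bounds. Our two contributions are as follows.

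- We determine the $d$-th root of the optimal parameter count up to absolute constants, both with and without continuous parameter selection (Theorem 1). For $2\le n\le d$, the governing quantity is $\sqrt{d/n}\,\epsilon^{-1/n}$.
- For $n=2$, we determine this root up to a factor $1+o(1)$ as $d\to\infty$ (Theorem 2).

## 2 Related Works

**Approximation by deep networks.** The construction in [1] follows Yarotsky [2], who joins local Taylor polynomials by a partition of unity. The doubled rate was obtained for Lipschitz functions in [9], [3], up to logarithms for higher smoothness in [4], [6], and without logarithms by Siegel [5]. Nagler [7] recently proved the sharp width–depth rate with constants polynomial in $d$. For fixed $n$, this gives $(\mathrm{poly}(d)\,\epsilon^{-1/n})^{d/2}$ parameters, the best earlier bound that we know. His theorem does not identify the polynomial, and his lower bound does not track $d$.

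**Recovery in high dimension.** The closest work on dimension dependence is by Krieg [8]. For fixed even $n$, he proved that uniform recovery of $C^n$ functions requires between $(c_n\sqrt d\,\epsilon^{-1/n})^d$ and $(C_n\sqrt d\,\epsilon^{-1/n})^d$ function values. For odd $n\ge3$, he left a gap between $d^{1/2}$ and $d^{(n+1)/(2n)}$ in the base. Step 2 of our Lemma 2 is an operator form of his recursion over coordinates. We add a third-order operator that handles odd $n$, and a non-radial bump function that gives the correct dependence on $n$.

**Borrowed tools.** We use bit extraction [10], prediction of each local polynomial from its neighbor [11], [3], sign counting [12], [13], and the Borsuk–Ulam argument of [14]. The proof of Theorem 2 also uses Wyner's soft-covering idea [15] and random translates with bounded overlap, as in [16].

## 3 Theory of Optimal Efficiency

### 3.1 Preliminaries

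Let $\sigma(u)=\max\{u,0\}$. The quadratic neuron of [1] computes
$$\sigma\big((\mathbf w_1^\top\mathbf x+b_1)(\mathbf w_2^\top\mathbf x+b_2)+\mathbf w_3^\top(\mathbf x\odot\mathbf x)+b_3\big).$$
A conventional neuron is a special case. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\log=\log_2$.

**Definition 1 (Function class).** $F_{n,d}$ consists of the functions on $[0,1]^d$ whose weak derivatives satisfy $\|D^\alpha f\|_\infty\le1$ for all $|\alpha|\le n$.

**Definition 2 (Parameter counts).** A network is a finite sequence of quadratic neurons followed by an affine output. Each may read the input and any earlier neuron. The architecture specifies which weights and biases are present, and the *size* is their number.

- $W_{n,d}(\epsilon)$ is the least $W$ such that every $f\in F_{n,d}$ is within uniform distance $\epsilon$ of a network of size at most $W$.
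- $W^{\rm cont}_{n,d}(\epsilon)$ is the least size of a single architecture that achieves this with parameters depending continuously on $f$ in the Sobolev norm.

**Proposition 1 (Warren [13], in the form given in [12]).** *If $R\ge W$, then $R$ polynomials of degree at most $\Delta$ in $W$ real variables realize at most $(8e\Delta R/W)^W$ sign vectors in $\{-,0,+\}^R$.*

**Lemma 1.** *Call each of $u+v$, $uv$, $au+b$ and $\sigma(u)$ an operation. A straight-line program of $T$ operations is computed exactly by a network of size $O(T)$. The architecture does not depend on the constants $a,b$, and each parameter is either fixed or equal to one of these constants up to sign.*

*Proof.* Represent every intermediate value as $u=\sigma(u)-\sigma(-u)$. Each operation then takes two neurons with a bounded number of parameters. ∎

We may therefore count operations. A continuous piecewise linear function with $r$ pieces costs $O(r)$. The function $\operatorname{dist}(u,\mathbb Z)$ on $[0,2^k]$ costs $O(k+1)$, because $u\mapsto|u-2^{k-1}|$ preserves it and halves the range.

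### 3.2 Efficiency: Joint Dependence on Dimension and Smoothness

Put
$$\theta=\begin{cases}d,&n=1,\\ \max\{1,\sqrt{d/n}\},&n\ge2,\end{cases}\qquad \Omega=\epsilon^{-1/n},\qquad \Theta=\theta\,\Omega,\qquad \nu=\max\{1,n/d\}.$$
Lemmas 2 and 3 serve the upper bounds. Lemmas 4 and 5 serve the lower bounds.

**Lemma 2 (Local approximation).** *Let $0<\epsilon\le1$, and let $U\subset[0,1]^d$ be an axis-parallel cube of side $h\le s:=\nu/(16\Theta)$. For every $f\in F_{n,d}$ there is a polynomial $p$ of total degree at most $n+2d$ with $|f-p|\le\epsilon/2$ on $U$. It depends linearly on the derivatives of $f$ of order less than $n$ at no more than $5^d$ fixed points.*

*Proof.* If $n=1$ or $n>d$, then $s=n/(16d\Omega)$. The Taylor polynomial at the center of $U$ has error at most $(dh/2)^n/n!\le(e/32)^n\epsilon$, which suffices.

Now let $2\le n\le d$ and $U=\prod_i[a_i,a_i+h]$. Put $t=\theta h$, so that
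$$h\le t\le1/(16\Omega),\qquad dh^2=nt^2.$$
Let $I_i$ be linear interpolation in $x_i$ at $a_i$ and $a_i+h$. Let $G_i$ invert $\partial_i^2$ with zero values at these two points. On $C(U)$,
$$\|I_i\|=1,\qquad \|G_i\|\le h^2/8,\qquad g-I_ig=G_i\partial_i^2g.$$

**Step 1: Orders two and three.** We claim that for $r\in\{2,3\}$ there is a linear map $A$ into the polynomials of degree at most $2d$ such that
$$|g-Ag|\le ne^{n/2}t^r\ \text{ on }U\qquad(g\in F_{r,d}). \tag{2}$$
For $r=2$, take $A=I_1\cdots I_d$. Telescoping bounds the error by $dh^2/8$.

For $r=3$, choose an interval $J_i\subset[0,1]$ of length $2t$ containing $[a_i,a_i+h]$. Let $\Delta_ig$ be the second difference of $g$ in $x_i$ at the endpoints and midpoint of $J_i$, divided by $t^2$. Define
$$Q_i=I_i+\tfrac12(x_i-a_i)(x_i-a_i-h)\,\Delta_i .$$
As a map from $C(J_i)$ to $C[a_i,a_i+h]$, it has norm at most $1+h^2/(2t^2)=1+n/(2d)$. Since $\Delta_ig$ is a value of $\partial_i^2g$ on $J_i$,
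$$|g-Q_ig|=|G_i(\partial_i^2g-\Delta_ig)|\le h^2t/4$$
whenever $x_i\in[a_i,a_i+h]$ and the other coordinates lie in $[0,1]$. Take $A=Q_1\cdots Q_d$. The identity $g-Ag=\sum_iQ_1\cdots Q_{i-1}(g-Q_ig)$ bounds the error by $e^{n/2}dh^2t/4$. This proves (2).

**Step 2: Higher orders.** Write $n=2k+r$ with $r\in\{2,3\}$. For every $i$,
$$g=I_i\cdots I_d\,g+\sum_{j\ge i}I_i\cdots I_{j-1}G_j\,\partial_j^2g .$$
Apply this to $f$ with $i=1$. Then apply it to each resulting $\partial_j^2f$ with $i=j$, and continue for $k$ rounds in total. The successive indices $j$ are nondecreasing, so each multi-index occurs once:
$$f=\sum_{|\beta|<k}\Big(\prod_iG_i^{\beta_i}I_i\Big)D^{2\beta}f+\sum_{|\beta|=k}B_\beta D^{2\beta}f .$$
Here $B_\beta$ is a product of interpolation operators and $k$ of the operators $G_i$.

Define $p$ by replacing $D^{2\beta}f\in F_{r,d}$ with $AD^{2\beta}f$ in the second sum. Each $G_i$ raises the degree by at most two, so $\deg p\le2d+2k$. Since $\binom{d+k-1}{k}\le(2d)^k/k!$,
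$$|f-p|\le\frac{(dh^2/4)^k}{k!}\,ne^{n/2}t^r=\frac{(n/4)^k}{k!}\,ne^{n/2}t^n\le(8t)^n\le\epsilon/2 .$$
At most five values of each coordinate were used. ∎

**Lemma 3 (Retrieval).** *On each coordinate axis, take finitely many disjoint, equally spaced closed intervals of equal length. Assign a string of $B\ge1$ bits to each of the $A$ product boxes. Then $O(\sqrt{AB}+B+d)$ operations return, for $x$ in any box, the string and the lower corner of that box. Only the constants of the program depend on the strings.*

*Proof.* Rescale the intervals on one axis to $[j,j+1-\gamma]$ with integers $0\le j<2^k$. The leading binary digit of $j$ is
$$\big(\sigma(u-2^{k-1}+\gamma)-\sigma(u-2^{k-1})\big)/\gamma .$$
Subtract $2^{k-1}$ times this digit and repeat. Thus $O(d+\log A)$ operations give the corner and an integer address of the box.

Split the addresses into consecutive groups of $g=\lceil\sqrt{A/B}\rceil$. Store the concatenated bits $b_1,b_2,\dots$ of each group in the number $a=\sum_l2b_l3^{-l}$. Piecewise linear functions of the address, with $O(\lceil A/g\rceil)$ pieces, return $a$ and the position $\iota$ within the group. Now
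$$b_1=\sigma(3a-1)-\sigma(3a-2),$$
and $3a-2b_1$ stores the remaining bits. Extract all $gB$ bits, multiply the $i$-th string by $\sigma(1-|\iota-i|)$, and sum over $i$. This part costs $O(A/g+gB)$. ∎

A function that equals $1$ at the center of a ball, vanishes outside it, and has $n$-th derivatives at most $C^n$ needs radius at least $cn$, by Taylor's theorem. The periodic bump below has the volume of a ball of radius only $O(\sqrt n)$.

**Lemma 4 (Bump).** *Let $S(x)=\sum_i\sin^2x_i$. There is a continuous function $b$ on $\mathbb R^d$, $\pi$-periodic in each variable, such that*
$$b(0)=1,\qquad b(x)=0\ \text{ if }S(x)\ge960n,\qquad \|D^\alpha b\|_\infty\le4^{|\alpha|}\ \ (|\alpha|\le n).$$

*Proof.* For $k\ge0$, put $\tau_k=960n(1-2^{-k})$ and $z_k=8^k(\tau_k+\tau_{k+1})/2$. For each $i$, toss $8^k$ coins with heads probability $\sin^2x_i$, all independently. Let $\chi_k(x)$ be the probability of the event $E$ that there are at most $z_k$ heads. The expected number of heads is $8^kS(x)$.

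**Step 1: Derivatives of one factor.** Write $\chi_k$ as a sum over outcomes of products of coin probabilities. The product rule splits $D^\alpha\chi_k$ into $8^{k|\alpha|}$ terms, according to which coin receives each differentiation. If a coin is differentiated $l\ge1$ times, its two weights have total absolute value at most $2^l$. Hence, for $|\alpha|\le n$,
$$|D^\alpha\chi_k|\le(2\cdot8^k)^{|\alpha|}\max\Pr(E), \tag{3}$$
where the maximum is over all ways of fixing the outcomes of at most $n$ coins. For $\alpha\ne0$, we may replace $E$ by its complement.

Suppose that $S(x)\notin(\tau_k,\tau_{k+1})$. After the coins are fixed, the mean stays on the same side of $z_k$, at distance at least $240n4^k-n\ge g:=120n4^k$. By the Chernoff bounds, the probability of crossing $z_k$ is at most
$$\exp\Big(-\frac{g^2}{2(z_k+g)}\Big)\le e^{-6n2^k}\le128^{-(k+1)n}.$$
Inserting this into (3) gives, for all $|\alpha|\le n$,
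$$|D^\alpha\chi_k(x)|\le\begin{cases}2^{-k|\alpha|},&S(x)\le\tau_k,\\ 2^{|\alpha|}\,8^{kn},&\text{always},\\ 2^{-k|\alpha|}\,8^{-(k+1)n},&S(x)\ge\tau_{k+1}.\end{cases} \tag{4}$$

**Step 2: The product.** Let $b_J=\chi_0\cdots\chi_J$. Suppose that $\tau_j\le S(x)<\tau_{j+1}$ with $j\le J$. Use the first line of (4) for $k>j$, the second for $k=j$, and the third for $k<j$. If $j\ge1$, the factor $8^{-jn}$ from $\chi_{j-1}$ cancels the factor $8^{jn}$ from $\chi_j$. Leibniz's rule gives
$$|D^\alpha b_J(x)|\le\Big(2+\sum_{k\ge0}2^{-k}\Big)^{|\alpha|}=4^{|\alpha|}.$$
If $S(x)\ge\tau_{J+1}$, the third line applies to every factor and gives the same bound.

The functions $b_J$ decrease to a limit $b$, which inherits these bounds for its weak derivatives. Every $\chi_k(0)$ equals $1$, and $\chi_k(x)\to0$ when $S(x)\ge960n$. ∎

**Lemma 5 (Counting).** *Fix $M$ input points and $q-1\ge1$ thresholds that cut $\mathbb R$ into $q$ open intervals. Suppose that networks of size at most $W$ realize all $q^M$ assignments of output intervals to the points. Then*
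$$W\ge c\min\big\{\sqrt{M\log q},\ M/\log(2dM)\big\}.$$

*Proof.* A neuron without parameters outputs zero and can be deleted. So there are at most $W$ neurons, and at most $(4W(d+W+1))^W$ architectures need to be considered.

Fix an architecture, an input point and an on/off state for every neuron. All pre-activations and the output are then polynomials of degree at most $2^{W+1}$ in the parameters. Collect the pre-activations, and the output minus each threshold, over all points and states. This gives at most $M2^W(W+q)$ polynomials. Their signs determine the true states, one neuron after another, and hence the assignment. Proposition 1 yields
$$M\log q\le CW\big(W+\log(dMq)\big).$$
If $W\ge\log(dMq)$, the first bound follows. Otherwise use $\log(dMq)\le\log(2dM)\log q$. ∎

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $n,d\ge1$ and $0<\epsilon\le\min\{1/2,(d/n)^{4n}\}$,*

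1. $\sqrt n\,(c\Theta)^{d/2}\le W_{n,d}(\epsilon)\le\sqrt n\,(C\Theta)^{d/2}$;
2. $(c\Theta)^d\le W^{\rm cont}_{n,d}(\epsilon)\le(C\Theta)^d$.

*Each upper bound is attained by one architecture for all of $F_{n,d}$. For $n\le d$, the only condition is $\epsilon\le1/2$.*

**The sketch of proof.** Joining the polynomials of Lemma 2 gives the upper bound in part 2. For part 1, we encode these polynomials in $n(C\Theta)^d$ bits and retrieve them with Lemma 3. For the lower bounds, translates of the bump interpolate arbitrary data at $(c\Theta)^d$ points.

*Proof.* The hypothesis gives $\nu\le\Omega^{1/4}$, and hence $1/s\ge\Omega^{3/4}$. Put $m=n+2d$ and $D=\binom{m+d}{d}$. Then
$$D\le(4e\nu)^d,\qquad Ds^{-d}\le(C\Theta)^d. \tag{5}$$
On any cube, the products of rescaled Chebyshev polynomials of total degree at most $m$ form a basis of $D$ polynomials bounded by $1$. The coefficients of a polynomial in this basis are at most $2^d$ times its maximum modulus on the cube. The whole basis can be evaluated in $O(dD)$ operations.

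**Step 1: The linear construction.** For $N\ge1$ and $0\le j<N$, define
$$\xi(u)=\min\{\sigma((N+1)u-1),\,N-1\},\qquad \phi_j(u)=\sigma(1-|\xi(u)-j|).$$
On $[0,1]$ these functions sum to $1$, and $\phi_j$ vanishes outside $[\frac j{N+1},\frac{j+2}{N+1}]$. Their tensor products $\phi_{\mathbf j}$ form a partition of unity for $N^d$ cubes of side $2/(N+1)$. We call this family the *$N$-cover*.

Take $N=\lceil2/s\rceil$, and let $p_{\mathbf j}$ be given by Lemma 2. The sum $\sum\phi_{\mathbf j}p_{\mathbf j}$ is within $\epsilon$ of $f$. By (5), it costs $O(dDN^d)\le(C\Theta)^d$ operations. Its coefficients are bounded linear functionals of $f$. This proves the upper bound in part 2.

**Step 2: Encode one block.** Put $N_2=\lceil\log(2\Omega)\rceil$ and $N_1=\lceil4/(sN_2)\rceil$. Then $4/s\le N_1N_2\le C/s$. Call the cubes of the $N_1$-cover *blocks*, and give each block a rescaled $N_2$-cover. Its cubes have side at most $s$. Order them as $U_1,U_2,\dots$ along a snake path, so that consecutive cubes differ by a shift of half a side in one coordinate.

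Let $p_i$ be the polynomial of Lemma 2 for $U_i$, and put $q_0=0$. Expand $p_i-q_{i-1}$ in the Chebyshev basis of $U_i$, round each coefficient to the nearest multiple of $\epsilon/D$, and add the result to $q_{i-1}$. This defines $q_i$, and $|f-q_i|\le\epsilon$ on $U_i$.

For $i\ge2$, we have $|p_i-q_{i-1}|\le2\epsilon$ on the half cube $U_i\cap U_{i-1}$. A univariate polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $T_m(3)\le6^m$ on $[-1,3]$. Hence $|p_i-q_{i-1}|\le2\cdot6^m\epsilon$ on $U_i$, and each rounded coefficient takes $O(m)$ bits. For $i=1$, each takes $O(m+\log(1/\epsilon))$ bits.

Since $\log(1/\epsilon)\le nN_2$, the block is described by a string of fixed format and length
$$B=O(mDN_2^d).$$
From this string and the corner of the block, $O(mDN_2^d)$ operations compute all increments $q_i(x)-q_{i-1}(x)$, their running sums $q_i(x)$, and the combination of these sums by the partition of unity. The result is within $\epsilon$ of $f$ on the block.

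**Step 3: Assemble and count.** Sort the blocks by the residue $\kappa$ of their index modulo $3$ in each coordinate. Lemma 3 applies to each of the at most $3^d$ nonempty classes. Together with Step 2, it gives a function $f_\kappa$ that is within $\epsilon$ of $f$ on every block of the class. Output $\sum_\kappa\Phi_\kappa f_\kappa$, where
$$\Phi_\kappa(x)=\sum_{\mathbf j\equiv\kappa}\phi_{\mathbf j}(x)=\prod_i\sigma\big(1-\operatorname{dist}(\xi(x_i)-\kappa_i,3\mathbb Z)\big)$$
is formed from the $N_1$-cover and costs $O(d\log(2N_1))$. Multiplication is exact, so the values of $f_\kappa$ outside its blocks do not matter. The error is at most $\epsilon$ everywhere.

The total cost is $3^d\,O\big((mDN_1^dN_2^d)^{1/2}+mDN_2^d\big)$. By (5) and $m\le3nd$, the first term is at most $\sqrt n\,(C\Theta)^{d/2}$. For the second, use $m\le3d\sqrt{n\nu}$ and $N_2\le C\Omega^{1/8}$:
$$mDN_2^d\le\sqrt n\,C^d\nu^{d+1/2}\Omega^{d/8}\le\sqrt n\,C^d\Omega^{d/2}.$$
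This proves the upper bound in part 1.

**Step 4: An interpolating family.** For $n\ge2$, give the torus $(\mathbb R/\pi\mathbb Z)^d$ the metric $\sqrt{S(x-y)}$. The bump $b$ of Lemma 4 is supported in the ball of radius $R=\sqrt{960n}$. For $n=1$, use instead the metric $\sum_i|\sin(x_i-y_i)|$, the bump $b(x)=\sigma(1-\sum_i|\sin x_i|)$, and $R=1$.

In both cases, a ball of radius $2R$ has volume at most $(C/\theta)^d$. This follows from $|\sin u|\ge2|u|/\pi$ on $[-\pi/2,\pi/2]$ and the volumes of Euclidean and $\ell_1$ balls. When $\theta=1$, the volume of the torus suffices.

Put
$$a=\min\{1,4^n\epsilon\}\ge2\epsilon,\qquad \omega=a^{-1/n}/6\ge\Omega/24,\qquad \omega_0=\min\{\omega,\pi\}.$$
Let $Z\subset[0,\omega_0)^d$ be a maximal set with mutual distances greater than $2R$. By maximality, $|Z|\ge(\omega_0\theta/C)^d$. Let $P=\max\{1,\lfloor\omega/\pi\rfloor\}\ge\omega/(2\omega_0)$. The points $z+\pi k$, with $z\in Z$ and $k\in\{0,\dots,P-1\}^d$, lie in $[0,\omega]^d$. Their number is
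$$M=|Z|P^d\ge(c\Theta)^d.$$

With $\operatorname{sinc}u=(\sin u)/u$, define for $v\in[-1,1]^M$
$$g_v(x)=\sum_{z\in Z}b(x-z)\sum_kv_{z,k}\prod_i\operatorname{sinc}^2(x_i-z_i-\pi k_i).$$
Then $g_v(z+\pi k)=v_{z,k}$. Each inner sum is bounded by $1$, because $\sum_{l\in\mathbb Z}\operatorname{sinc}^2(u-\pi l)=1$. It has exponential type $2$ in each variable, so Bernstein's inequality bounds its derivatives by $2^{|\alpha|}$. The translates of $b$ have disjoint supports. Therefore $|D^\alpha g_v|\le6^{|\alpha|}$ for $|\alpha|\le n$, and
$$f_v(x):=a\,g_v(\omega x)\in F_{n,d}.$$
The map $v\mapsto f_v$ is linear, and $f_v$ takes the values $av$ at $M$ fixed points.

**Step 5: Lower bounds.** Suppose that fewer than $M$ parameters are selected continuously. By the Borsuk–Ulam theorem, some $f_v$ and $f_{-v}$ with $\|v\|_\infty=1$ receive the same parameters. This is impossible, since their distance is at least $2a>2\epsilon$. Part 2 follows.

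For part 1, take $q=\lfloor a/\epsilon\rfloor\ge2$ equally spaced values from $-a$ to $a$. Their spacing exceeds $2\epsilon$, so Lemma 5 applies with the midpoints as thresholds. We check that both terms in its minimum are at least $\sqrt n\,(c\Theta)^{d/2}$.

- For the first term, $q=4^n$ if $\Omega\ge4$. If $\Omega<4$, then $n<2d$, and $\sqrt n$ is absorbed into $c^{d/2}$.
- The second term is at least $c^dM^{3/4}$, hence at least $(c\Theta)^{d/2}\Omega^{1/4}$. Also $\sqrt n\le\sqrt{d\nu}\le2^d\Omega^{1/8}$. ∎

**Corollary 1.** *Under the hypothesis of Theorem 1, the least number of function values needed to recover every $f\in F_{n,d}$ with uniform error $\epsilon$ lies between $(c\Theta)^d$ and $(C\Theta)^d$.*

*Proof.* The approximant in Step 1 has error at most $\epsilon/2$ and uses derivatives of order less than $n$ at $(5N)^d$ points. These derivatives are uniformly Lipschitz on $F_{n,d}$. Finite differences on at most $D$ nodes near each point therefore approximate them as closely as desired, uniformly in $f$. The upper bound follows from (5).

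Conversely, given fewer than $M$ nodes, some $f_v$ with $\|v\|_\infty=1$ vanishes at all of them. It cannot be distinguished from $-f_v$. ∎

In particular, the lower bound in [8, Theorem 2] has the correct order for every odd $n\ge3$.

**Remark 1.** Table 1 compares the bounds. The Taylor remainder estimate permits cubes of side about $(n/d)\epsilon^{1/n}$, while Lemma 2 permits side about $\sqrt{n/d}\,\epsilon^{1/n}$. Using Taylor polynomials in our construction would therefore cost an extra factor $(d/n)^{d/4}$, up to $C^d$. In terms of error, for fixed $n\ge2$ the best worst-case error with $W$ parameters is of order $\min\{1,d^{n/2}W^{-2n/d}\}$, with constants independent of both $d$ and $W$.

**Table 1.** Parameter bounds for $2\le n\le d$.

| Result | Selection | Upper bound | Matched by a lower bound in |
|---|---|---|---|
| Fan *et al.* [1] | linear | (1), which exceeds $(2^{d/n}\tfrac dn\,\epsilon^{-1/n})^d$ | $\epsilon$ |
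| Siegel [5] | unrestricted | $C(n,d)\,\epsilon^{-d/(2n)}$ | $\epsilon$ |
| Nagler [7], fixed $n$ | unrestricted | $(\mathrm{poly}(d)\,\epsilon^{-1/n})^{d/2}$ | $\epsilon$ |
| Theorem 1, part 2 | linear | $(C\sqrt{d/n}\,\epsilon^{-1/n})^d$ | $n,d,\epsilon$ |
| Theorem 1, part 1 | unrestricted | $(C\sqrt{d/n}\,\epsilon^{-1/n})^{d/2}$ | $n,d,\epsilon$ |

### 3.3 Efficiency: The Exact Base for Smoothness Two

Theorem 1 leaves a factor $C^d$ undetermined. For $n=2$, we reduce it to $e^{o(d)}$.

**Theorem 2.** *For every fixed $\epsilon\in(0,1)$,*
$$W_{2,d}(\epsilon)=\Big(\frac{d}{4\pi e\,\epsilon}\Big)^{d/4}e^{o(d)}\qquad(d\to\infty).$$

**The sketch of proof.** Averaging $f$ with variance $h^2$ in each coordinate changes it by at most $dh^2/2$. With a nearly Gaussian kernel, the average can be described by about $(2\pi eh^2)^{-d/2}$ samples. Lemma 3 takes the square root of this number. For the lower bound, we place equally many overlapping bumps and combine them by a smooth maximum.

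*Proof.* Implied constants in this proof may depend on every quantity that is fixed before $d$.

**Step 1: Smooth on boxes.** Fix $0<\epsilon_0<\epsilon$ and $\delta>0$, and put $h=\sqrt{2\epsilon_0/d}$. By approximating the standard Gaussian, choose an even, continuous, piecewise linear probability density $\rho$, supported in $[-a,a]$ for an integer $a$, such that
$$\int u^2\rho(u)\,du\le1,\qquad -\int\rho\ln\rho\ge\tfrac12\ln(2\pi e)-\delta.$$
Fix $\ell>5a$ and put $N=\lceil1/(\ell h)\rceil$. Define
$$\text{short intervals }\big[\tfrac jN-2ah,\ \tfrac jN+2ah\big]\ \ (0\le j\le N),\qquad \text{long intervals }\big[\tfrac jN+ah,\ \tfrac{j+1}N-ah\big]\ \ (0\le j<N).$$
For large $d$, the intervals in each family are disjoint. On $[0,1]$, the function
$$w(u)=\min\big\{1,\ \sigma\big(\operatorname{dist}(u,\mathbb Z/N)/(ah)-1\big)\big\}$$
is supported in the long intervals, and $1-w$ is supported in the short ones. Their products form a partition of unity indexed by the set $J\subset\{1,\dots,d\}$ of long coordinates.

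On a box of type $J$, convolve $f$ with $\rho(\cdot/h)/h$ in each long coordinate. In each short coordinate, interpolate linearly on the $2a+1$ nodes of spacing $2h$. Nodes outside $[0,1]$ have zero weight on the cube, and we assign them the value zero. Each of these operators has norm one and changes $f$ by at most $h^2/2$. The total error is at most $dh^2/2=\epsilon_0$.

**Step 2: Encode the average.** Let $l=|J|$. Fix a box and an interpolation node in its short coordinates. In units of $h$, the function to be encoded is $g*\rho^{\otimes l}$, where $|g|\le1$ and $g$ is supported in $[0,\ell]^l$. Put
$$V=\ell^l,\qquad T=(2\pi e)^{-l/2}e^{2\delta d},\qquad K=\min\{\rho^{\otimes l},T\}.$$
Note that $VT\ge1$. If $X_1,\dots,X_l$ are independent with density $\rho$, the mean of $\sum_i\ln\rho(X_i)$ is at most $\ln T-\delta d$, and its variance is $O(d)$. Chebyshev's inequality gives
$$\|\rho^{\otimes l}-K\|_1\le\Pr\Big(\sum_i\ln\rho(X_i)>\ln T\Big)=O(1/d).$$

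Draw $R=\lceil d^3VT\rceil$ independent uniform points $y_r\in[0,\ell]^l$, and form
$$\frac VR\sum_{r=1}^Rg(y_r)K(x-y_r). \tag{6}$$
Its mean is $(g*K)(x)$. Each variable $Vg(y_r)K(x-y_r)$ has absolute value and second moment at most $VT$. By Bernstein's inequality, (6) deviates from its mean by more than $d^{-1/4}$ with probability at most $2\exp(-d^{5/2}/4)$.

The function $VK$ and its Lipschitz constant are bounded by $e^{O(d)}$. A union bound over a grid of $e^{O(d^2)}$ points therefore yields a choice of the $y_r$ with uniform error $o(1)$. Rounding the values $g(y_r)$ and the coordinates of the $y_r$ to $O(d)$ bits each adds $o(1)$. All these estimates are uniform in $f$, $J$ and the box. When $l=0$, we simply store the nodal value.

Thus a box of type $J$ is described by
$$B_J\le d^{O(1)}e^{2\delta d}\big(\ell/\sqrt{2\pi e}\big)^{l}(2a+1)^{d-l}$$
bits, and the description can be evaluated in $e^{O(d)}$ operations.

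**Step 3: Count the parameters.** Apply Lemma 3 to the at most $(N+1)^d$ boxes of each type, and combine the results by the partition of unity. The error is $\epsilon_0+o(1)<\epsilon$. By the binomial theorem and $N+1=(1+o(1))/(\ell h)$, the size is at most
$$e^{O(d)}+C\sum_J\sqrt{(N+1)^dB_J}\ \le\ \Big(\frac d{4\pi e\,\epsilon_0}\Big)^{d/4}e^{\delta d+o(d)}\big(1+C\sqrt{a/\ell}\big)^d .$$
Letting $\ell\to\infty$, then $\delta\to0$ and $\epsilon_0\to\epsilon$, proves the upper bound.

**Step 4: Place the points.** Fix $\epsilon<\epsilon_1<1$, and put $\beta=d^{-1/4}$. Let $\psi$ be the Huber function, defined by $\psi(0)=0$ and $\psi'(u)=\max\{-\beta,\min\{u,\beta\}\}$. Then $|\psi'|\le\beta$ and $0\le\psi''\le1$ almost everywhere. Put $\Psi(x)=\sum_i\psi(x_i)$, and let $\mathcal B=\{\Psi\le\epsilon_1\}$, a symmetric convex body. With $\lambda=d/(2\epsilon_1)$,
$$\operatorname{vol}\mathcal B\le v:=e^{\lambda\epsilon_1}\Big(\int_{\mathbb R}e^{-\lambda\psi}\Big)^d=\Big(\frac{4\pi e\,\epsilon_1}d\Big)^{d/2}e^{o(d)}.$$
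Indeed, $\beta\sqrt\lambda\to\infty$, so dominated convergence shows that the integral is $(1+o(1))\sqrt{2\pi/\lambda}$.

Draw $M_0=\lfloor1/(8v)\rfloor$ independent uniform points in $[0,1]^d$. The expected number of pairs whose difference lies in $\mathcal B$ is at most $M_0/16$. With probability at least $7/8$, there are at most $M_0/2$ such pairs.

The body $\mathcal B$ contains $[-r,r]^d$ for $r=\sqrt{2\epsilon_1/d}$. Hence every $x+\mathcal B$ with $x\in[0,1]^d$ lies in $x'+(1+1/d)\mathcal B$ for some $x'$ in a fixed grid of $e^{O(d\log d)}$ points. Each enlarged body has volume at most $ev$, so it contains $k:=d^2$ or more sample points with probability at most $1/k!$. With probability $1-o(1)$, none of them does.

Choose a sample with both properties and delete one point from each offending pair. This leaves $M\ge M_0/2$ points $y_j$. No two differ by an element of $\mathcal B$, and each $x\in[0,1]^d$ lies in at most $k$ of the sets $y_j+\mathcal B$.

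**Step 5: Realize all signs.** Let $p=\lceil\ln^2d\rceil$ and $u_j(x)=\sigma(\epsilon_1-\Psi(x-y_j))$. For $E\subset\{1,\dots,M\}$, put
$$g=g_E=\Big(\beta^p+\sum_{j\in E}u_j^p\Big)^{1/p}\ge\beta .$$
For large $d$, this function has a Lipschitz gradient. With sums taken over the $j\in E$ for which $u_j>0$, we have almost everywhere
$$\partial_ig=\sum_j(u_j/g)^{p-1}\partial_iu_j,$$
$$\partial_i\partial_lg=\sum_j(u_j/g)^{p-1}\partial_i\partial_lu_j+\frac{p-1}g\Big(\sum_j(u_j/g)^{p-2}\partial_iu_j\,\partial_lu_j-\partial_ig\,\partial_lg\Big).$$
Hölder's inequality gives $\sum_j(u_j/g)^{p-1}\le k^{1/p}$ and $\sum_j(u_j/g)^{p-2}\le k^{2/p}$. Both bounds are $1+o(1)$. Hence $\partial_ig=O(\beta)$, and the last term in the second formula is $O(p\beta)=o(1)$. The first term in that formula vanishes for $i\ne l$ and lies in $[-k^{1/p},0]$ for $i=l$.

Because that term has a fixed sign, every second derivative of $f_E=g_E-g_{E^c}$ is at most $1+o(1)$ in absolute value. The first derivatives of $f_E$ are $o(1)$, and $|f_E|\le\epsilon_1+o(1)$. Moreover,
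$$f_E(y_j)\ge\epsilon_1-\beta\quad(j\in E),\qquad f_E(y_j)\le\beta-\epsilon_1\quad(j\notin E).$$
After division by $1+o(1)$, these functions belong to $F_{2,d}$ and realize every sign pattern with margin greater than $\epsilon$. Lemma 5 with $q=2$ gives, for large $d$,
$$W_{2,d}(\epsilon)\ge c\sqrt M\ge\Big(\frac d{4\pi e\,\epsilon_1}\Big)^{d/4}e^{-o(d)}.$$
Letting $\epsilon_1\to\epsilon$ completes the proof. ∎

**Remark 2.** For $n=2$ and fixed $\epsilon$, the logarithm of the bound (1) grows like $d^2/2$. Theorem 2 shows that the logarithm of the optimal count is $\frac d4\log d-\frac d4\log(4\pi e\epsilon)+o(d)$. The overlap in Step 4 is useful because a greedy packing of disjoint copies of $\mathcal B$ would lose a factor $2^d$ in the number of points.

## 4 Discussion and Conclusion

We have replaced the parameter bound of [1] for the Sobolev ball by two-sided bounds that track dimension, smoothness and accuracy together. They are sharp up to an absolute constant in the base, and for $n=2$ the base is exact as $d\to\infty$.

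The results have several limits. Theorem 1 does not cover $n>d$ with $\epsilon>(d/n)^{4n}$, and we have not found the exact base for $n\ne2$. The networks with square-root size are very deep and store many bits in each weight; part 2 of Theorem 1 shows that this saving is impossible with continuous parameter selection. Finally, we do not claim a separation between quadratic and conventional neurons. Our upper bounds use exact multiplication, while our lower bounds apply to both types, at any depth and with arbitrary real weights.
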